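# On invertible piecewise linearization and the approximation of piecewise differentiable homeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic differentiation derives piecewise linear models from programs with smooth elementals and **abs**. These models can fail to be invertible even if the function is a bi-Lipschitz homeomorphism. We show that near any given point the program can then be rewritten, without changing the function, so that all its linearizations there are homeomorphisms of $\mathbb R^n$ with almost the same constants. Metric regularity and one-sided Lipschitz bounds are inherited in the same way. The added code may be very long.

The underlying construction also applies to all piecewise differentiable ($PC^1$) mappings in the sense of Scholtes, with no assumption on the geometry of their pieces. In every dimension, a bi-Lipschitz $PC^1$ homeomorphism between open subsets of $\mathbb R^n$ can be approximated on compact sets by piecewise linear homeomorphisms with almost the same constants, uniformly and in $W^{1,p}$ for $p<\infty$. If the pieces are $C^{1,1}$, then $O(h^{-n})$ affine pieces give a uniform error $O(h^2)$. It follows that every closed $PC^1$ manifold has a compatible piecewise linear structure, unique up to isomorphism. This extends Whitehead's triangulation theorem.

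**Keywords:** piecewise linearization; coherent orientation; metric regularity; piecewise Newton; limiting Jacobians; bi-Lipschitz approximation; triangulation

## 1. Introduction and motivation

The tangents of a diffeomorphism are invertible, and so are its interpolants on fine regular meshes. The first fact underlies Newton's method and the second the triangulation of smooth manifolds. We establish counterparts of both for mappings with kinks.

### 1.1 Models that lose invertibility

Griewank [7] linearizes the smooth operations of a program and retains its absolute values. The resulting model has a second order error and depends Lipschitz continuously on the base point. He also observes that its coherent orientation is unstable [7, Section 3.3]. Yet his piecewise Newton solver needs coherent orientation, and the path search of Ralph [14] assumes uniformly invertible models. The lack of a natural condition that guarantees this is noted in [7, Section 5.3].

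Invertibility transfers when function and model differ by a mapping with a small Lipschitz constant, as for the approximations of Robinson [15]. Curved or nested kinks generally rule this out. Later work [8,13] obtains quadratic convergence by degree arguments, but the model equations may then have many solutions. Radons, Lehmann, Streubel and Griewank [13, Remark 3.11] ask whether metric regularity of the function makes all nearby models coherently oriented on a common neighbourhood.

For a given program the answer is no. With $t_+=\max(t,0)$ consider

$$F(x_1,x_2)=\big(x_1+2(x_1)_+-2(x_1-x_2^2)_+,\;x_2\big).\tag{1}$$

The first component has the slopes $1,3,1$ with respect to $x_1$, so $F$ is locally bi-Lipschitz. Linearization at $(0,t)$ replaces $x_2^2$ by $2tx_2-t^2$. On the axis $x_2=0$ the kinks then occur in reverse order, and the slopes are $1,-1,1$. For no $t\neq0$ is the model injective near the origin.

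### 1.2 The idea of redundant cut-offs

The defect disappears if the program computes $\mathbf{abs}(x_2^2)$ instead of $x_2^2$. The extra operation leaves $F$ unchanged but keeps the linearized kinks in order. Cut-offs for individual elementals are suggested in [7, Section 3.1].

In general the relations to be protected involve many kinks at once and cannot be read off single elementals. We show that one piecewise linear correction protects them all. Near a given point, every function of Griewank's class has a program whose models inherit its Lipschitz invertibility or metric regularity (Theorem 1 and Corollary 1). No kink qualification is needed, and the Clarke Jacobian may contain singular matrices.

### 1.3 Piecewise linear approximation of homeomorphisms

The corresponding global problem is to approximate a homeomorphism by piecewise linear ones while controlling derivatives. It is known in nonlinear elasticity as the Ball–Evans problem [1]. Daneri and Pratelli [3] approximate planar $L$-bi-Lipschitz mappings with constants of order $L^4$. David, Romney and Schul [4] treat all dimensions, but allow an exceptional set of small measure. Whitehead's classical theorem [20] covers mappings that are smooth on the simplices of a triangulation. Shiota and Yokoi [18] show that subanalytically homeomorphic compact polyhedra are piecewise linearly homeomorphic.

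Piecewise differentiable mappings need not be smooth on a triangulation, nor subanalytic. For instance, one may replace $x_2^2$ in (1) by a smooth nonnegative function whose zeros form a Cantor set. We prove approximation on compact sets for the whole class, in all dimensions and with an arbitrarily small loss in the bi-Lipschitz constants (Theorems 2 and 3). To our knowledge this is new, as is the resulting triangulation of closed piecewise differentiable manifolds (Theorem 4).

## 2. Representations and general assumptions

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, and likewise for the induced matrix norms. Closed Euclidean balls are denoted by $\mathbb B(x,t)$.

### 2.1 Piecewise differentiable mappings

A continuous mapping $F$ on an open set is $PC^1$ if it is locally a selection from finitely many $C^1$ mappings. It is $PC^{1,1}$ if these can be chosen with Lipschitz derivatives. A continuous selection from finitely many affine mappings, called its pieces, is *piecewise linear* (PL). We say that $F$ is PL *near* a set if it is PL on a neighbourhood of each point of that set.

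We use the following facts from [17, Chapters 2 and 4].

- $PC^1$ mappings are locally Lipschitz, have directional derivatives $F'(x;u)$, and are closed under composition.
- Near $x$ one needs only the *essentially active* selection functions, which agree with $F$ on an open set having $x$ in its closure. Their Jacobians at $x$ form the set $\nabla^LF(x)$ of limiting Jacobians.
- Each component of a PL mapping on a convex polyhedron is a max–min combination of its pieces.
- A PL mapping $\mathbb R^n\to\mathbb R^n$ is open if and only if it is *coherently oriented*, meaning that its Jacobian determinants have a common nonzero sign.

The mapping $\nabla^LF$ is outer semicontinuous. It equals $\{\nabla F\}$ almost everywhere, since two Lipschitz mappings have the same derivative at almost all points where they agree. We also need a standard degree argument, compare [12].

**Lemma 1** (Counting preimages). *Let $F:U\subset\mathbb R^n\to\mathbb R^n$ be $PC^1$, and let all its limiting Jacobians have positive determinant. Then $F$ is open. If $V$ is open with compact closure in $U$, each $y\notin F(\partial V)$ has at most $\deg(F,V,y)$ preimages in $V$. If $F$ is injective, its inverse is $PC^1$.*

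*Proof.* The essentially active functions at $x$ are local diffeomorphisms, so $x$ is isolated in its fibre. In a small ball about $x$, the points near which $F$ does not equal a single selection function form a closed nowhere dense set. Its image is nowhere dense too. Hence there are values arbitrarily close to $F(x)$ that are attained in the ball, and only at smooth points with positive determinant.

The local degree at $x$ is therefore at least one. This gives openness and, by additivity, the bound. An inverse is locally a continuous selection from the inverses of the essentially active functions. ∎

### 2.2 Programs and their linearizations

Following [7], we call $F$ *composite piecewise differentiable* if it is computed by a straight-line program of $C^{1,1}$ elementals and absolute values. Collect the arguments of the latter in $z\in\mathbb R^s$. The program takes the form

$$(z,y)=G(x,\mathbf{abs}(z)),\qquad F(x)=y\in\mathbb R^m,\tag{2}$$

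where $G$ is $C^{1,1}$ and $z_i$ depends on $\mathbf{abs}(z_j)$ only for $j<i$.

The *tangent linearization* $P$ at $\mathring x$ is obtained by replacing $G$ with its first order Taylor polynomial at the corresponding point. For $x,\mathring x$ in a compact convex subset of the domain one has [7, Proposition 1]

$$\|F(x)-P(x)\|\le\gamma\|x-\mathring x\|^2.\tag{3}$$

The *secant linearization* [7, Section 7] uses divided differences at two base points. We need two properties of both modes, which follow directly from their propagation rules. First, $G$ is replaced by an affine mapping with the same triangular structure, whose linear part tends to $G'(x_*,\mathbf{abs}(z(x_*)))$ as the base points tend to $x_*$. Second, affine operations and absolute values are reproduced exactly.

### 2.3 Paper organization

Section 3 proves a lemma on hyperplane arrangements. Section 4 applies it to programs and Newton's method. Section 5 applies it to global approximation, and Section 6 draws the consequences for manifolds. Section 7 summarizes the results and their limitations.

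## 3. Removal of thin cells

Consider linear forms

$$H(x,a)=Tx+Va\in\mathbb R^M,\qquad x\in\mathbb R^n,\quad a\in\mathbb R^p.$$

For fixed *offsets* $a$ their signs divide $\mathbb R^n$ into cells. A small error in $a$ can create a new thin cell, as happened in (1). The next lemma rounds the offsets so that every surviving cell was robustly present before. A maximum over the empty set is taken to be zero.

**Lemma 2** (Rounding of offsets). *For each $\kappa\ge0$ there are a constant $C\ge1$ and a PL mapping $\rho:\mathbb R^p\times[0,\infty)\to\mathbb R^p$ with the following properties.*

*(i) $\rho(a,0)=a$, and $\rho$ is $C$-Lipschitz in the maximum norm. Its number of pieces is bounded in terms of $M$ and $p$.*

*(ii) Given $x,a$ and $\varepsilon\ge0$, let $\tau=\operatorname{sign}H(x,\rho(a,\varepsilon))$. Then there is a point $y$ with $|y-x|\le C\varepsilon$ and*

$$\tau_iH_i(y,a)\ \ge\ \varepsilon+\kappa\max_{\tau_j=0}|H_j(y,a)|\qquad\text{whenever }\tau_i\ne0.\tag{4}$$

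*Proof.* Call $\lambda\in\ker T^\top$ a *circuit* if it has minimal nonempty support and $\|\lambda\|_1=1$. There are at most $2^{M+1}$ circuits. Every vector in $\ker T^\top$ is a nonnegative combination of circuits whose nonzero entries have the same signs as its own [16].

The forms $\lambda^\top V$ for all circuits, together with the coordinate forms, divide $\mathbb R^p$ into relatively open cones, which we call faces. Choose a point $r_S$ with $|r_S|=1$ in each face $S\neq\{0\}$. By barycentric subdivision every $a$ has a unique representation

$$a=\sum_S t_S(a)\,r_S,\qquad t_S(a)\ge0,$$

in which the faces with positive coefficients form a chain under inclusion of closures. The functions $t_S$ are PL.

Let $c>0$ be a lower bound for all nonzero numbers $|\lambda^\top Vr_S|$. Choose $\theta_0\ge\dots\ge\theta_{p+1}=1$ such that

$$c\,\theta_k\ge1+(1+\kappa)\,p\,|V|\,\theta_{k+1}\qquad(0\le k\le p),\tag{5}$$

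and set

$$\rho(a,\varepsilon)=\sum_S\big(t_S(a)-\theta_{\dim S}\,\varepsilon\big)_+\,r_S .$$

Then (i) holds for large $C$.

For (ii) write $b=\rho(a,\varepsilon)$. Let $S_*$ be the largest face with a positive coefficient in this sum, or $\{0\}$ if there is none. With $k=\dim S_*$ put $a'=\sum_{\dim S\le k}t_S(a)r_S$. Both $b$ and $a'$ lie in $S_*$, and

$$|a-a'|\le p\,\theta_{k+1}\varepsilon,\qquad |a'-b|\le p\,\theta_0\varepsilon.\tag{6}$$

With $\mu=c\theta_k\varepsilon$, every circuit satisfies

$$\lambda^\top Vb=0\ \Rightarrow\ \lambda^\top Va'=0,\qquad\quad \lambda^\top Vb>0\ \Rightarrow\ \lambda^\top Va'\ge\mu.\tag{7}$$

Indeed, in the second case the form is nonnegative on the closure of $S_*$, it is at least $c$ at $r_{S_*}$, and $t_{S_*}(a)>\theta_k\varepsilon$.

We claim that the system

$$\tau_iH_i(y,a')\ge\mu\quad(\tau_i\ne0),\qquad H_j(y,a')=0\quad(\tau_j=0)\tag{8}$$

has a solution. By Farkas' lemma we must verify that

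$$\lambda^\top Va'\ge\mu\sum_i\tau_i\lambda_i$$

for all $\lambda\in\ker T^\top$ with $\tau_i\lambda_i\ge0$ for every $i$. Both sides are linear in $\lambda$, so it suffices to consider circuits. For them we have

$$\lambda^\top Vb=\lambda^\top H(x,b)=\sum_i\tau_i\lambda_i\,|H_i(x,b)|.$$

This number is zero if $\sum_i\tau_i\lambda_i=0$ and positive otherwise. Since $\sum_i\tau_i\lambda_i\le1$, the claim follows from (7).

By (6) the point $x$ violates (8) by at most a constant times $\varepsilon$. Hoffman's bound [9] says that the distance to the solutions of a consistent linear system is at most the violation times a constant depending only on the matrix. Only finitely many matrices occur here. So (8) has a solution with $|y-x|\le C\varepsilon$, after enlarging $C$. Replacing $a'$ by $a$ changes each form by at most $p|V|\theta_{k+1}\varepsilon$, and (5) gives (4). ∎

The faces above are those of a discriminantal arrangement in the sense of Manin and Schechtman. Collapsing neighbourhoods of faces with separated thresholds is also the idea behind Almgren's almost projection, see [5]. What matters here is that $\rho$ acts on the offsets alone. If these vary slowly with $x$, so do the rounded offsets, and Jacobians hardly change.

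## 4. Programs with faithful linearizations

A *blow-up* of $F$ at $x_*$ is a locally uniform limit

$$Q(u)=\lim_{k\to\infty}\frac{F(x_k+t_ku)-F(x_k)}{t_k},\qquad x_k\to x_*,\quad t_k\searrow0 .$$

Blow-ups inherit the scale invariant estimates that $F$ satisfies near $x_*$. We now arrange that the models show essentially no other local behaviour.

### 4.1 Rewriting the program

**Theorem 1** (Faithful linearization). *Let $F$ be composite piecewise differentiable near $x_*\in\mathbb R^n$, and let $\eta>0$. Then $F$ is computed near $x_*$ by a program, with no additional nonlinear smooth elementals, that has the following property. For all base points sufficiently close to $x_*$, its tangent and secant linearizations $P:\mathbb R^n\to\mathbb R^m$ satisfy:*

*(i) For every $x\in\mathbb R^n$ there is a blow-up $Q$ of $F$ at $x_*$ such that*
$$\|P'(x;u)-Q(u)\|\le\eta\|u\|\qquad\text{for all }u\in\mathbb R^n.$$

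*(ii) The function $\|P(x)-F'(x_*;x)\|-\eta\|x\|$ is bounded above on $\mathbb R^n$.*

*Proof.* *Step 1: Slowly varying offsets.* Assume $x_*=0$ and $F(0)=0$. Absolute values whose argument is nonzero at the origin can be replaced by multiplications with $\pm1$, so we may also assume $z(0)=0$. With $E=G'(0,0)$ define

$$a(x)=(z(x),F(x))-E\,(x,\mathbf{abs}(z(x)))\in\mathbb R^{s+m}.\tag{9}$$

Then $a(0)=0$. Since $G$ is $C^1$ and $z$ is Lipschitz, the Lipschitz constant of $a$ on $\{|x|\le r\}$ tends to zero with $r$.

For arbitrary $x$ and $a$, let $\Phi(x,a)$ be the $y$-component of the solution of the triangular system $(z,y)=E(x,\mathbf{abs}(z))+a$. The mapping $\Phi$ is PL and positively homogeneous, and

$$F(x)=\Phi(x,a(x)),\qquad F'(0;u)=\Phi(u,0).$$

Choose linear forms $H(x,a)=Tx+Va$ such that $\Phi$ is linear on the closure of each set where $\operatorname{sign}H$ is constant.

If $\operatorname{sign}H(x,a)=\tau$, then the sign vector at $(x+tu,a)$ for small $t>0$ depends only on $\tau$ and $u$. Hence so does

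$$Q_\tau(u)=\Phi'\big((x,a);(u,0)\big).$$

Call a sign vector $\tau$ of $H$ *good* if $Q_\tau$ is a blow-up of $F$ at the origin, and *bad* otherwise. The zero vector is good, because $Q_0=F'(0;\cdot)$.

*Step 2: The function avoids the bad cells.* For bad $\tau$ put

$$\mu_\tau=\min_{\tau_i\ne0}\tau_iH_i,\qquad \nu_\tau=\max_{\tau_j=0}|H_j|.$$

We claim that for some $\kappa$ we have $\mu_\tau\le\kappa\nu_\tau$ at all points $(x,a(x))$ with $x$ near the origin. Otherwise there are points $p_k=(x_k,a(x_k))\to0$ at which the two values satisfy $\mu_k>k\nu_k$. Let $q_k$ be the projection of $p_k$ onto the subspace $\{H_j=0\text{ for all }j\text{ with }\tau_j=0\}$, and set $t_k=\mu_k/\sqrt k$. Then

$$|p_k-q_k|=O(\nu_k)=o(t_k),\qquad t_k=o(\mu_k).$$

For bounded $u$ and large $k$, the point $q_k$ has the sign vector $\tau$, and no nonzero sign changes between $q_k$ and $q_k+t_k(u,0)$. Also $a(x_k+t_ku)-a(x_k)=o(t_k)$. Therefore

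$$F(x_k+t_ku)-F(x_k)=\Phi(q_k+t_k(u,0))-\Phi(q_k)+o(t_k)=t_kQ_\tau(u)+o(t_k).$$

This makes $\tau$ good, a contradiction.

Fix one $\kappa$ that works for all bad $\tau$, and define

$$d=\max\big(0,\ \max_{\tau\text{ bad}}(\mu_\tau-\kappa\nu_\tau)\big).$$

This function of $(x,a)$ is PL and positively homogeneous. Let $L_d\geq1$ be a Lipschitz constant for it. We have $d(x,a(x))=0$ for small $x$, and consequently $d(y,0)=\lim_{t\searrow0}d(ty,a(ty))/t=0$ for all $y$.

*Step 3: The correction.* Take $\rho$ and $C$ from Lemma 2 for this $\kappa$. For $0<\delta<1/(2C)$ set

$$e(x,a)=\max_{y\in\mathbb R^n}\big[d(y,a)-\delta|y-x|\big],\qquad b(x,a)=\rho\big(a,2e(x,a)\big).\tag{10}$$

The maximum exists because $0\le d(y,a)\le L_d|a|$. The function $e\ge d$ is $\delta$-Lipschitz in $x$ and $L_d$-Lipschitz in $a$. It is PL by Fourier–Motzkin elimination, and hence so is $b$.

The sign vector $\tau$ at $(x,b(x,a))$ is good for *all* $x$ and $a$. Suppose it were bad, and write $e=e(x,a)$. If $e=0$, then $b(x,a)=a$ and $d(x,a)\ge\mu_\tau(x,a)>0$, which contradicts $d\le e$. If $e>0$, Lemma 2 yields $y$ with $|y-x|\le2Ce$ and $d(y,a)\ge2e$. Then (10) gives the contradiction $e\ge2e-2C\delta e>e$.

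On the other hand, the correction does not affect $F$. Choose $r$ so small that on $\{|y|\le2r\}$ we have $d(y,a(y))=0$ and $a$ is $\delta/L_d$-Lipschitz. Let $|x|\le r$. Then

$$d(y,a(x))\le\begin{cases}L_d|a(x)-a(y)|\le\delta|y-x|,&|y|\le2r,\\ L_d|a(x)|\le\delta|x|\le\delta|y-x|,&|y|>2r.\end{cases}$$

Thus $e(x,a(x))=0$. With the PL mapping $\Psi(x,a)=\Phi(x,b(x,a))$ we obtain

$$F(x)=\Psi(x,a(x))\qquad\text{for }|x|\le r.\tag{11}$$

*Step 4: The new program.* Run the old program, form $a(x)$ by (9), and evaluate $\Psi$ through its max–min representation. By Section 2.2, each linearization of this program has the form $P(x)=\Psi(x,\tilde a(x))$ with

$$\tilde a(x)=\text{const}+(\tilde E-E)\,(x,\mathbf{abs}(\tilde z(x))).$$

Here $\tilde z$ is the linearization of $z$, and $\tilde E\to E$ as the base points tend to the origin. The mappings $\tilde z$ are uniformly Lipschitz, so the Lipschitz constant of $\tilde a$ on all of $\mathbb R^n$ tends to zero.

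Hence $\tilde b(x)=b(x,\tilde a(x))$ has an arbitrarily small Lipschitz constant, if we first choose $\delta$ small and then restrict the base points. Since $P(x)=\Phi(x,\tilde b(x))$ and $\Phi$ is Lipschitz, we obtain (ii). We also obtain (i) with $Q=Q_\tau$, where $\tau$ is the good sign vector at $(x,\tilde b(x))$. ∎

The new models are ordinary piecewise linearizations. The error and stability estimates of [7, Propositions 1 and 10] therefore apply to them.

### 4.2 Invertibility and other inherited properties

We call $F$ *metrically regular near $x_*$ with rate $c>0$* if $\mathbb B(F(x),ct)\subset F(\mathbb B(x,t))$ for all $x$ near $x_*$ and all small $t>0$.

**Corollary 1** (Inheritance). *The linearizations $P$ in Theorem 1 have the following properties.*

*(a) If $F$ is metrically regular near $x_*$ with rate $c>\eta$, then $P$ is surjective and*
$$\operatorname{dist}(x,P^{-1}(y))\le\frac{\|P(x)-y\|}{c-\eta}\qquad\text{for all }x,y.$$

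*(b) If $m=n$ and $\|F(x)-F(x')\|\ge c\|x-x'\|$ near $x_*$ with $c>\eta$, then $P$ is a homeomorphism of $\mathbb R^n$, and its inverse is $1/(c-\eta)$-Lipschitz.*

*(c) If $F$ is $L$-Lipschitz near $x_*$, then $P$ is $(L+\eta)$-Lipschitz. If $m=n$ and $\langle F(x)-F(x'),x-x'\rangle\le\mu\|x-x'\|^2$ near $x_*$, then $P$ satisfies this globally with $\mu+\eta$.*

*Proof.* (a) By compactness every blow-up satisfies $\mathbb B(0,c)\subset Q(\mathbb B(0,1))$. For $0<c'<c-\eta$, let $x'$ minimize $\|P(x')-y\|+c'\|x'-x\|$. Suppose that $v=P(x')-y\ne0$. Take $Q$ from Theorem 1(i) at $x'$, and choose $\|u\|\le1$ with $Q(u)=-cv/\|v\|$. The objective then has slope at most $-c+\eta+c'<0$ along $u$, which is impossible. Hence $P(x')=y$ and $c'\|x'-x\|\le\|P(x)-y\|$. Let $c'\to c-\eta$.

(b) By invariance of domain, (a) applies. So $P$ is open and thus coherently oriented. The mapping $F'(x_*;\cdot)$ inherits the lower bound $c$ and is a homeomorphism of $\mathbb R^n$. By Theorem 1(ii) its linear homotopy to $P$ is proper, so $P$ has degree $\pm1$. Lemma 1, after a reflection if necessary, shows that $P$ is injective. The bound on the inverse follows from (a).

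(c) Blow-ups satisfy $\|Q(u)\|\le L\|u\|$ and $\langle Q(u),u\rangle\le\mu\|u\|^2$, respectively. Apply Theorem 1(i) and integrate along segments. ∎

Conversely, suppose the tangent models at all points near $x_*$ have uniformly Lipschitz inverses. Then (3) gives $\|F(x)-F(\mathring x)\|\ge c\|x-\mathring x\|$ near $x_*$ for some $c>0$. Thus *a square system is bi-Lipschitz near a point if and only if it has a program with uniformly invertible linearizations there.* The unstable example in [7, Section 3.3] is consistent with this, since that function is not injective.

### 4.3 Newton's method

**Corollary 2** (Damped Newton iteration). *Let $F$ be composite piecewise differentiable. Suppose that the level set $\{\|F\|\le\|F(x_0)\|\}$ is compact and that $F$ is metrically regular near each of its points. Then there are finitely many local programs covering this set, and a constant $\beta>0$, with the following property. Let $P_k$ be the tangent linearization at $x_k$ of a program covering $x_k$, and let $x_{k+1}$ be a solution nearest to $x_k$ of*

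$$P_k(x)=(1-t_k)F(x_k),\qquad t_k=\min(1,\beta/\|F(x_k)\|).$$

*Then at most $2\|F(x_0)\|/\beta$ steps are damped, and the iterates converge R-quadratically to a root.*

*Proof.* Cover the level set by finitely many balls on whose doubles Corollary 1(a) and (3) apply. Let $r$ be the smallest radius, $c$ a common rate of the models, and $\gamma$ a common constant in (3). Put $\beta=\min(cr,c^2/(2\gamma))$. The step has length at most $t_k\|F(x_k)\|/c\le r$, so

$$\|F(x_{k+1})\|\le(1-t_k)\|F(x_k)\|+\frac{t_k^2\|F(x_k)\|^2}{2\beta}.$$

A damped step lowers the residual by at least $\beta/2$. Once $\|F(x_k)\|\le\beta$, the residuals tend to zero quadratically, and they bound the step lengths. ∎

If $m=n$ and $F$ is locally bi-Lipschitz, Corollary 1(b) makes each step unique. The solutions for $0\le t\le t_k$ then form a single polygonal arc from $x_k$, as required for path following in [7,14].

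## 5. Global piecewise linear approximation

From now on no program is assumed. We work with arbitrary continuous selections.

**Theorem 2** (Approximation without spurious Jacobians). *Let $F:U\to\mathbb R^m$ be $PC^1$ on an open set $U\subset\mathbb R^n$. Let $K$ be compact, let $W\supset K$ be open with compact closure in $U$, and let $\eta>0$. For all sufficiently small $h>0$ there are $PC^1$ mappings $F_h:U\to\mathbb R^m$ and numbers $\omega_h=o(h)$ such that:*

*(i) $F_h$ is PL near $K$, with $O(h^{-n})$ pieces on $K$, and $F_h=F$ outside $W$.*

*(ii) $\sup\|F_h-F\|\le\omega_h$.*

*(iii) For almost every $x$, the Jacobian $\nabla F_h(x)$ is within $\eta$ of an element of $\nabla^LF(x')$ for some $x'$ with $\|x'-x\|\le\omega_h$.*

*If $F$ is $PC^{1,1}$, then $\omega_h=O(h^2)$. If $F$ is PL near a given relatively closed set $D\subset U$, then $F_h$ can be chosen PL near $D$ as well. The order constants depend on the data, including $\eta$.*

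We will interpolate the selection functions and use Lemma 2 to make the interpolants fit together again. Within the proof, Lipschitz constants refer to the maximum norm.

### 5.1 Approximation schemes

Cover $\overline W$ by finitely many open balls such that $F$ is a finite selection near each closed doubled ball. We can arrange that each closed doubled ball either misses $D$ or has only affine selection functions. For each ball and each of its selection functions, take the closure of the set of points in the ball near which this function equals $F$. Multiply the non-affine functions by smooth cut-offs that equal one near the closed ball and are supported in its double.

This yields $C^1$ mappings $f_1,\dots,f_N$ on $\mathbb R^n$ and compact sets $A_1,\dots,A_N\subset U$ covering $W$, with

$$F(x)=f_i(x)\quad\text{and}\quad\nabla f_i(x)\in\nabla^LF(x)\qquad\text{for }x\in A_i.\tag{12}$$

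The stacked mapping $f=(f_1,\dots,f_N)$ is PL near $D$.

Let $\bar f$ interpolate $f$ on the standard triangulation of $\mathbb R^n$ with mesh width $h$. Then $\nabla\bar f\to\nabla f$ in $L^\infty(W)$. Moreover

$$e_h=h^2+\sup_W|\bar f-f|$$

is $o(h)$, and it is $O(h^2)$ in the $PC^{1,1}$ case.

A *$\beta$-scheme* assigns to every sufficiently small $h$ a $PC^1$ mapping $g=(g_1,\dots,g_N)$ on $W$ and relatively closed sets $B_1,\dots,B_N$ covering $W$, subject to three conditions.

- **(S1)** $g_i=g_j$ on $B_i\cap B_j$.
- **(S2)** $\sup|g-f|=O(e_h)$, the set $B_i$ lies within $O(e_h)$ of $A_i$, and $|\nabla g-\nabla f|\le\beta$ almost everywhere.
- **(S3)** $g$ is PL near $D\cap W$. Outside a compact subset of $W$ independent of $h$, we have $g=f$ and $B_i$ coincides with $A_i\cap W$.

A scheme is *finished* at a point if, on a neighbourhood independent of $h$, the value $g(x)$ is a PL function of $(x,\bar f(x))$ with $O(1)$ pieces. The choice $g=f$, $B_i=A_i\cap W$ is a $\beta$-scheme for every $\beta$. We need one that is finished on $K$.

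### 5.2 The local step

Let $T=(T_1,\dots,T_N)$ be a stack of $m\times n$ matrices. We apply Lemma 2 with $\kappa=0$ to the forms $H_k(x,a)$ given by all components of

$$(T_ix+a_i)-(T_jx+a_j),\qquad 1\le i<j\le N.$$

Let $N_0$ be the bound on the number of pieces in that lemma, which is independent of $T$. Let $\Gamma(T)$ be the infimum of all $C\geq1$ for which the conclusions of the lemma hold with some $\rho$ having at most $N_0$ pieces.

For a closed cube $R$ we write $2R$ and $3R$ for its concentric enlargements.

**Lemma 3** (Finishing cubes). *Let $10C\beta\le1$. Consider finitely many cubes $R$ whose triples are disjoint and lie in $W$. Suppose that for each there is a $T$ with $\Gamma(T)<C$ and $|\nabla f-T|\le\beta$ on $3R$. Then every $\beta$-scheme can be turned into a $4C\beta$-scheme that is finished on these cubes and wherever the old scheme was finished.*

*Proof.* We change the scheme only in $2R$ and use only data on $3R$, so it suffices to treat one cube.

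For small $h$ the offsets $a=g-Tx$ and $\bar a=\bar f-Tx$ are $2\beta$-Lipschitz on $3R$. They satisfy $|a-\bar a|\le c_1e_h$ for a constant $c_1$. Fix a PL function $0\le\chi\le1$ that equals one near $R$ and is supported in the interior of $2R$. Put $\varepsilon=c_1e_h\chi$. For small $h$, the function $5\varepsilon$ is $\beta$-Lipschitz and $5C\varepsilon$ is less than half the side of $R$. Using the componentwise median, define

$$\ell=\operatorname{med}(a-\varepsilon,\ \bar a,\ a+\varepsilon),\qquad \tilde g(x)=Tx+\rho\big(\ell(x),5\varepsilon(x)\big).$$

Then $|\ell-a|\le\varepsilon$, and $\ell$ is $3\beta$-Lipschitz on $3R$. It follows that

$$|\tilde g-g|\le(5C+1)\varepsilon,\qquad|\nabla\tilde g-\nabla f|\le3C\beta+\beta\le4C\beta .$$

Near $R$ we have $\ell=\bar a$, so $\tilde g$ is finished there. Everywhere $\tilde g$ is a PL function of $(x,\bar f,g)$ with $O(1)$ pieces. So it is $PC^1$, and it remains finished or PL wherever $g$ was.

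It remains to define the new sets. Let $\tau(x)$ be the sign vector of $H(x,\rho(\ell(x),5\varepsilon(x)))$, that is, of the components of the differences $\tilde g_i(x)-\tilde g_j(x)$. Put

$$Y(x)=\big\{y:\ |y-x|\le5C\varepsilon(x),\ \ \tau_k(x)H_k(y,\ell(x))\ge5\varepsilon(x)\text{ whenever }\tau_k(x)\ne0\big\}.$$

This set is compact and convex, and it is nonempty by Lemma 2. It equals $\{x\}$ if $\varepsilon(x)=0$, and otherwise it lies in $3R$. The graph of $Y$ is closed, because nonzero signs persist near $x$. Hence the sets

$$\tilde B_i=\{x\in W:\ Y(x)\cap B_i\ne\emptyset\}$$

are relatively closed, cover $W$, and satisfy (S2) and (S3).

To verify (S1), we first show that

$$g_i(y)=g_j(y)\text{ for some }y\in Y(x)\quad\Longrightarrow\quad\tilde g_i(x)=\tilde g_j(x).\tag{13}$$

This is trivial if $\varepsilon(x)=0$. Otherwise each $y\in Y(x)$ satisfies

$$|a(y)-\ell(x)|\le(10C\beta+1)\varepsilon(x)\le2\varepsilon(x).$$

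So $H_k(y,a(y))$ differs from $H_k(y,\ell(x))$ by at most $4\varepsilon(x)$. It is therefore nonzero whenever $\tau_k(x)\ne0$, which proves (13).

Now let $x\in\tilde B_i\cap\tilde B_j$. The connected set $Y(x)$ is covered by the finitely many closed sets $B_l\cap Y(x)$. Hence there is a chain of indices from $i$ to $j$ in which consecutive sets meet within $Y(x)$. Applying the old condition (S1) and (13) along the chain gives $\tilde g_i(x)=\tilde g_j(x)$. ∎

### 5.3 The order of the steps

The constant $\Gamma(T)$ need not be locally bounded, since it can grow as hyperplanes approach a degenerate position. The cubes must therefore be treated in a particular order, with the most degenerate ones last.

*Proof of Theorem 2.* The PL mappings with at most $N_0$ pieces are given by finitely many max–min formulas with real coefficients. By the Tarski–Seidenberg theorem, the finite-valued function $\Gamma$ is thus semialgebraic. On a nonempty semialgebraic set, the closure of the discontinuities of a semialgebraic function has smaller dimension than the set [2, Chapter 2]. We obtain closed sets

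$$\mathbb R^{mN\times n}=X_0\supset X_1\supset\dots\supset X_q=\emptyset$$

such that the restriction of $\Gamma$ to each $X_j\setminus X_{j+1}$ is continuous.

We prove the following statement by induction on $j$: *for every compact $K'\subset W$ with $\nabla f(K')\cap X_j=\emptyset$ and every $\beta>0$, there is a $\beta$-scheme finished on $K'$.*

For $j=0$ the set $K'$ is empty. Assume the statement for $j$, and let $\nabla f(K')\cap X_{j+1}=\emptyset$. On the compact set $K_0=\{x\in K':\nabla f(x)\in X_j\}$ we have $\Gamma(\nabla f(x))<C$ for some $C\geq1$. Choose $\beta_0>0$ with

$$10C\,(4C)^{4^n}\beta_0\le\min(\beta,1).$$

Take all closed cubes $R$ of a fine grid that meet $K_0$. Assign to each the matrix $T=\nabla f(x_R)$ for some $x_R\in R\cap K_0$. We fix the grid, independently of $h$, so fine that $3R\subset W$ and $|\nabla f-T|\le\beta_0$ on $3R$.

These cubes cover a neighbourhood of $K_0$. The closure $K_1$ of the rest of $K'$ therefore satisfies $\nabla f(K_1)\cap X_j=\emptyset$. By induction there is a $\beta_0$-scheme finished on $K_1$. Divide the cubes into $4^n$ classes by their grid coordinates modulo four. Within a class the triples are disjoint. Applying Lemma 3 to one class after another gives a $\beta$-scheme finished on $K'$, which completes the induction.

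For $j=q$ we obtain a $\beta$-scheme finished on $K$. Define $F_h=g_i$ on $B_i$, and $F_h=F$ outside $W$. By (S1) and (S3) this mapping is well defined, $PC^1$, and PL near $K\cup D$. On $K$ it has $O(1)$ pieces for each mesh simplex, which proves (i). Assertion (ii) follows from (S2), (12) and Lipschitz continuity, with $\omega_h=O(e_h)$. Finally $\nabla F_h=\nabla g_i$ almost everywhere on $B_i$. So (S2), (12) and the continuity of $\nabla f$ give (iii) for small $\beta$ and $h$. ∎

### 5.4 Homeomorphisms

**Theorem 3** (Invertible approximation). *In Theorem 2 let $m=n$, and let $F$ be injective with a locally Lipschitz inverse.*

*(a) If $\eta$ and then $h$ are sufficiently small, $F_h$ is a homeomorphism of $U$ onto $F(U)$ with a $PC^1$ inverse.*

*(b) If $c\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|$ on $U$ and $\eta<c$, then for small $h$*
$$(c-\eta)\|x-x'\|\le\|F_h(x)-F_h(x')\|\le(L+\eta)\|x-x'\|\qquad\text{on }U.$$

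*(c) Along a suitable sequence $\eta,h\to0$, both $F_h-F$ and $F_h^{-1}-F^{-1}$ tend to zero uniformly and in $W^{1,p}$ for all $1\le p<\infty$.*

*Proof.* (a) Choose an open set $V\supset\overline W$ with compact closure in $U$. On $\overline V$ the limiting Jacobians of $F$ have uniformly bounded inverses. On each component $V'$ of $V$ their determinants have one sign, namely the local degree of $F$. By Theorem 2(iii), the same holds for $F_h$ once $\eta$ is below the lower bound for their singular values and $h$ is small.

For $\omega_h<\operatorname{dist}(F(\overline W),\mathbb R^n\setminus F(V))$, the mapping $F_h$ sends $V'$ into $F(V')$. It agrees with $F$ on $\partial V'$, so its degree over each point of $F(V')$ is $\pm1$. By Lemma 1 it maps $V'$ bijectively onto $F(V')$. Since $F_h=F$ outside $W$, assertion (a) follows.

(b) Almost everywhere the singular values of $\nabla F_h$ lie in $[c-\eta,L+\eta]$. This gives the upper bound whenever the segment $[x,x']$ lies in $U$. Applied to the inverse, it gives the lower bound whenever the segment between the images lies in $F(U)$. There is an $r_0>0$, independent of small $h$, such that both conditions hold if $x\in\overline W$ and $\|x-x'\|\le r_0$. Pairs outside $W$ are unchanged. For pairs at distance at least $r_0$ it suffices that $2\omega_h\le\eta r_0$.

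(c) Uniform convergence follows from Theorem 2(ii) and the Lipschitz continuity of $F^{-1}$ near $F(\overline W)$. Recall that $\nabla^LF$ is outer semicontinuous and almost everywhere a singleton, and that all our homeomorphisms preserve null sets. So Theorem 2(iii) gives almost everywhere convergence of the Jacobians of $F_h$ and of $F_h^{-1}$. The differences are uniformly bounded and supported in fixed compact sets, and dominated convergence applies. ∎

In the $PC^{1,1}$ case, $N$ affine pieces thus give an invertible approximation with error $O(N^{-2/n})$. This is the order achieved by linear interpolation of smooth mappings.

## 6. Piecewise differentiable manifolds

A *$PC^1$ manifold* is a topological manifold with an atlas whose transition mappings are $PC^1$. Smooth manifolds and PL manifolds are examples. A *$PC^1$ isomorphism* is a homeomorphism that is $PC^1$ in charts, together with its inverse. Closed means compact without boundary. The deduction below follows the chart by chart pattern of Whitehead [20].

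**Theorem 4** (Triangulation and uniqueness). *In every dimension, each closed $PC^1$ manifold is $PC^1$ isomorphic to a PL manifold. Two closed PL manifolds that are $PC^1$ isomorphic are PL isomorphic.*

*Proof.* We first show: *a $PC^1$ isomorphism $F$ between PL manifolds without boundary can be changed on a compact set into one that is PL near a given compact set $K$.*

Cover $K$ by compact sets $K_1,\dots,K_q$. Choose them so that each has a compact neighbourhood that lies in a PL chart and is mapped into a PL chart. Apply Theorems 2 and 3 successively on the interiors of these neighbourhoods. In step $j$ the compact set is $K_j$, and $D$ is the part of $K_1\cup\dots\cup K_{j-1}$ in the current domain. Take each change so small that the later neighbourhoods are still mapped into their charts. The result is PL near $K$. Taking for $K$ the whole manifold proves the second assertion.

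For the first, cover the manifold by compact sets $K_1,\dots,K_q$ contained in charts $(U_j,\varphi_j)$. Suppose that an open neighbourhood $V$ of $Z=K_1\cup\dots\cup K_{j-1}$ already has a PL atlas compatible with the $PC^1$ atlas. Apply the statement above to $\varphi_j$ on $V\cap U_j$ and to the compact set $Z\cap K_j$. This gives a compatible chart $\tilde\varphi_j$ on $U_j$ that is PL on an open set $O$ with $Z\cap K_j\subset O\subset V\cap U_j$.

The compact sets $Z\setminus O$ and $K_j\setminus O$ are disjoint, so they have disjoint open neighbourhoods $V'\subset V$ and $U'\subset U_j$. The sets $V'\cup O$ and $U'\cup O$ meet exactly in $O$. The old atlas on the first and $\tilde\varphi_j$ on the second therefore form a compatible PL atlas near $Z\cup K_j$. Induction on $j$ completes the proof. ∎

PL manifolds of dimension at most seven have compatible smooth structures, which are unique in dimension at most six [11]. Smooth triangulations are $PC^1$ isomorphisms. So every closed $PC^1$ four-manifold is smoothable, and two closed smooth four-manifolds that are $PC^1$ isomorphic are diffeomorphic.

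Lipschitz continuity alone would not suffice for Theorem 4. Every topological manifold of dimension other than four has a Lipschitz atlas [19], whereas in each dimension from five on there are closed manifolds without a PL structure [10]. For the special position of dimension four in the Lipschitz theory, see [6].

## 7. Summary, conclusions and outlook

Linearizing the smooth parts of a piecewise smooth mapping can create thin cells that the mapping does not have. A piecewise linear rounding of the offsets removes them. Locally, this gives a program whose models inherit invertibility, metric regularity and one-sided Lipschitz bounds. On compact sets, it gives invertible PL approximations of $PC^1$ homeomorphisms with locally Lipschitz inverse, and hence PL structures on closed $PC^1$ manifolds.

These are existence results. The program in Theorem 1 depends on $x_*$ and $\eta$, and the constant $\kappa$ in its construction comes from an indirect argument. We give no polynomial bound on the length of that program, or on its constant $\gamma$ in (3). For implementations it would be important to know which programs admit short corrections, as example (1) does. Our proofs also use the finiteness of the selection throughout, so programs containing the Euclidean norm are not covered.
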